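# Crossing the Bridge: The Multi-Armed Bandit Is the Extremal Case of Non-Stochastic Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pool based active learning in the form suggested by the non-stochastic multi-armed bandit. In each of $B$ rounds the learner pulls a hypothesis and queries one label, and the oracle may relabel the pool between rounds. For the 0-1 loss and other symmetric losses, we determine the minimax regret of every pool and every hypothesis class as $B\to\infty$, including the leading constant. We then find how many labels adaptive querying can save over the best fixed sampling distribution. Among all classes of dimension $d$, the largest saving is a factor $\frac23\ln d+O(\ln\ln d)$. This is attained by the class for which active learning is itself a multi-armed bandit. We also obtain the sharp minimax regret $(1+o(1))\sqrt{3nB}$ of the $n$-armed bandit with decoupled exploration and rewards $\pm1$.

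## 1 Introduction

In pool based binary classification one is given unlabeled points $\mathcal P=\{x_1,\dots,x_n\}$, a hypothesis class $\mathcal H$, and a budget of $B$ queries to a labeling oracle $\mathcal O$. A passive learner draws all its queries from one distribution. An active learner may revise the distribution after every answer. The basic question of active learning (AL) is how much this freedom is worth.

Ganti and Gray (2013) proposed to approach AL through the non-stochastic multi-armed bandit (MAB). They treat hypotheses as arms, estimate risks by importance weighting, and choose queries to reduce variance. They compare learners by the area under the learning curve, which is a cumulative loss, and they ask what budget guarantees excess risk $\epsilon$. We answer this question exactly for the game that their analogy describes.

**Contributions.** We prove the following.

1. *Exact budgets for every class* (Theorem 3). Average excess risk $\epsilon$ costs $(W^2+o(1))/\epsilon^2$ labels for the best active learner and $(w^2+o(1))/\epsilon^2$ for the best passive one. Here $w$ is a Gaussian width, and $W$ is the same width with the noise levels chosen adaptively.
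2. *A sharp limit on the gain* (Theorem 4). Every class of dimension $d\le\min\{n,|\mathcal H|-1\}$ satisfies
$$w^2/W^2\le \tfrac23\ln d+\tfrac13\ln(2\ln d+5)+2 .$$
3. *The bandit is extremal* (Theorem 5 and Corollary 1). The class that encodes an $n$-armed bandit has minimax regret $(1+o(1))\sqrt{3nB}$, and it attains the constant $\frac23$.
4. *The gain is almost always strict* (Theorem 6). Under the 0-1 loss, $W<w$ whenever $\mathcal H$ labels the pool in at least three ways.

The lower bounds use an oracle that reacts to past queries. The upper bounds hold for every oracle.

Section 2 sets up the game and the algorithm. Section 3 proves the general results, and section 4 discusses related work. Section 5 works out examples.

## 2 Towards an exact analogy between bandits and active learning

### 2.1 Which game is being played?

In round $t$ the oracle chooses labels $y^t\in\{\pm1\}^n$, possibly at random and as a function of earlier rounds. Simultaneously, the learner pulls $h_t\in\mathcal H$ and chooses an index $I_t$. It observes only $y^t_{I_t}$. Points may be queried again.

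A learner maps its past pulls, queries and answers to a distribution of $(h_t,I_t)$. We write $p^t$ for the resulting distribution of $I_t$. The learner is *passive* if $p^t\equiv p$, where $p$ may be tuned to $\mathcal P$, $\mathcal H$ and $B$.

Let $R_t(h)=\frac1n\sum_iL(y_i^th(x_i))$. The regret, called pseudo-regret by Bubeck and Cesa-Bianchi (2012), is
$$\max_{h\in\mathcal H}\ \mathbb E\sum_{t=1}^B\big(R_t(h_t)-R_t(h)\big).$$
Let $\mathcal R_B^{\rm act}$ and $\mathcal R_B^{\rm pas}$ be its minimax values over all learners and over passive learners. Define $v(h)\in\mathbb R^n$ by
$$v_i(h)=\frac{L(-h(x_i))-L(h(x_i))}{2n}.$$

**Assumption 1.** *The sum $L(z)+L(-z)$ is constant on the range of the predictions. The set $\{v(h):h\in\mathcal H\}$ is compact, and no coordinate is constant on it.*

This covers the 0-1 loss with $\pm1$ predictions, the ramp and sigmoid losses, and the hinge loss with predictions in $[-1,1]$. The last condition only discards points on which all hypotheses incur the same loss.

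Under Assumption 1, $R_t(h)=\text{const}-\langle v(h),y^t\rangle$. We call $\langle v(h),y^t\rangle$ the reward of $h$, and put
$$\mathcal K=\operatorname{conv}\{v(h):h\in\mathcal H\},\qquad d=\dim\mathcal K,\qquad \sigma(x)=\max_{v\in\mathcal K}\langle v,x\rangle .$$

### 2.2 What does a query distribution control?

Querying $x_i$ with probability $p_i$ gives an importance weighted label with noise level $s_i=p_i^{-1/2}$. The noise levels that one query per round can afford form the convex set
$$\mathcal S=\Big\{s\in(0,\infty)^n:\ \sum_is_i^{-2}\le1\Big\}.$$

Let $Z$ be a standard Gaussian vector, $\beta$ a standard Brownian motion in $\mathbb R^n$, and $\circ$ the coordinatewise product. A *control* is a square integrable process that is predictable for the filtration of $\beta$. For $C\subset(0,\infty)^n$ let
$$W(C)=\inf\Big\{\mathbb E\,\sigma\Big(\int_0^1s_\tau\circ d\beta_\tau\Big):\ s\text{ is a }C\text{-valued control}\Big\}.$$
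Note that $W(\lambda C)=\lambda W(C)$ for $\lambda>0$. The active and passive widths are
$$W=W(\mathcal S),\qquad w=\min_{s\in\mathcal S}\mathbb E\,\sigma(s\circ Z).$$

Restricting the maximum in $\sigma$ to two points gives
$$\mathbb E\,\sigma(s\circ Z)\ge \operatorname{diam}(s\circ\mathcal K)/\sqrt{2\pi}.\tag{1}$$
By Assumption 1 the right side grows without bound as $s$ does, so the minimum defining $w$ is attained and positive. Constant controls show that $W\le w$.

### 2.3 Rough outline of the algorithm

Fix a compact convex $C\subset\mathcal S$ and an integer $m$. Let $u_0=\sigma$ and
$$u_k(x)=\min_{s\in C}\ \mathbb E\,u_{k-1}\big(x+s\circ Z/\sqrt m\big).\tag{2}$$
Algorithm 1 keeps an importance weighted sum $X$ of the labels. It pulls the gradient of a smoothed $u_{k-1}$, and it queries so that the estimation noise raises this potential as little as possible.

> **Algorithm 1.** **Input:** $C$, $m$, $\gamma>0$, and a budget $B$ divisible by $m$.
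>
> Set $X=0$. For $k=m,m-1,\dots,1$:
>
> 1. Let $s$ attain (2) at $x=X$, and set $p_i=s_i^{-2}/\sum_js_j^{-2}$.
> 2. Define $\Psi(r,x)=\mathbb E\,u_{k-1}(x+\sqrt r\,s\circ Z)$, and set $r=\gamma+1/m$.
> 3. Repeat $B/m$ times:
>    - pull a random $h$ with $\mathbb E\,v(h)=\nabla_x\Psi(r,X)$;
>    - query $I\sim p$;
>    - add $y_Ie_I/(p_I\sqrt B)$ to $X$, and subtract $1/B$ from $r$.

## 3 Regret Estimates and Width Bounds

We begin with two facts that are used throughout. Let $V$ be a $\mathcal K$-valued measurable function of $\beta$. Let $a_{\tau,i}$ be the integrand of $d\beta_{\tau,i}$ in the martingale representation of $V_i$. By Itô's isometry, the map $V\mapsto a$ is a contraction in $L^2$, and every control satisfies
$$\mathbb E\,\sigma\Big(\int_0^1 s_\tau\circ d\beta_\tau\Big)\ \ge\ \mathbb E\Big\langle V,\int_0^1s_\tau\circ d\beta_\tau\Big\rangle=\mathbb E\int_0^1\langle a_\tau,s_\tau\rangle\,d\tau.\tag{3}$$
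For each control, some $V$ gives equality.

Next, apply Hölder's inequality to $\sum_i(a_is_i)^{2/3}(s_i^{-2})^{1/3}$. This gives
$$\langle a,s\rangle\ge\Big(\sum_ia_i^{2/3}\Big)^{3/2}\qquad\text{for }a\ge0,\ s\in\mathcal S.\tag{4}$$
For $a>0$, equality holds exactly when $\sum_i s_i^{-2}=1$ and $a_i\propto s_i^{-3}$.

We also need special cases of two standard theorems.

**Theorem 1** (Sion, 1958). *A bounded bilinear form on the product of two nonempty, bounded, closed, convex subsets of Hilbert spaces satisfies $\min\max=\max\min$.*

**Theorem 2** (Ethier and Kurtz, 1986, Theorem 7.1.4). *For each $B$, let $\xi_1,\dots,\xi_B$ be martingale differences in $\mathbb R^n$ with conditional covariance $\mathrm{Id}/B$ and norm uniformly $O(B^{-1/2})$. Their linearly interpolated partial sums converge in law to $\beta$ on $[0,1]$.*

### 3.1 Constructing matching regret bounds

In this subsection $B\to\infty$ with all other parameters fixed.

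**Lemma 1.** *For every compact convex $C\subset\mathcal S$, we have $\limsup_B\mathcal R^{\rm act}_B/\sqrt B\le W(C)$. If $C$ is a single point, the same holds for $\mathcal R_B^{\rm pas}$.*

*Proof.* We may assume that $m$ divides $B$, since the leftover rounds cost $O(1)$.

By induction each $u_k$ is convex, because (2) is a partial minimum of a jointly convex function. Also by induction, $u_k(x+z)\le u_k(x)+\sigma(z)$. Both properties pass to $\Psi(r,\cdot)$. The second implies $\nabla_x\Psi\in\mathcal K$, so Algorithm 1 is well defined.

The $u_k$ share a Lipschitz constant. Hence, for $r\ge\gamma$, each derivative of $\Psi$ of positive order is bounded uniformly in $x$, $s$ and $k$. Moreover $\partial_r\Psi=\frac12\sum_is_i^2\partial_i^2\Psi$. By Taylor's theorem, given the past and $y^t$, the expected change of $\Psi(r,X)$ in round $t$ is
$$\frac{\langle\nabla_x\Psi,y^t\rangle}{\sqrt B}+\frac1{2B}\sum_i\Big(\frac1{p_i}-s_i^2\Big)\partial_i^2\Psi+O(B^{-3/2}).$$
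The middle term is nonpositive, because $p_i\ge s_i^{-2}$.

At the start of block $k$ we have $\Psi\le u_k(X)+c\sqrt\gamma$, where $c$ depends only on $C$ and $\mathcal K$. At its end, Jensen's inequality gives $\Psi\ge u_{k-1}(X)$. Summing over all rounds, the final $X$ satisfies
$$\mathbb E\,\sigma(X)\le u_m(0)+mc\sqrt\gamma+\frac1{\sqrt B}\,\mathbb E\sum_t\langle v(h_t),y^t\rangle+O(B^{-1/2}).$$
By unbiasedness, $\mathbb E\,\sigma(X)\ge B^{-1/2}\,\mathbb E\sum_t\langle v(h),y^t\rangle$ for every $h$. Letting $B\to\infty$ and then $\gamma\to0$ bounds the limit superior by $u_m(0)$.

By induction, $u_m(0)$ is at most the cost of any $C$-valued control that is constant on each interval $((j-1)/m,j/m]$. Given an arbitrary $C$-valued control, replace it on each interval by its average over the preceding one, and by a fixed point of $C$ on the first. The new controls stay in $C$ and converge to the original in $L^2$ as $m\to\infty$. Thus $\inf_mu_m(0)\le W(C)$.

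If $C$ is a single point, Algorithm 1 is passive. □

For the lower bound we hide a hypothesis in labels that look like fair coins to the learner.

**Lemma 2.** *Let $C\subset(0,\infty)^n$ be compact and convex. Consider a sequence of learners with budgets $B\to\infty$. Suppose that in every round there is $s^t\in C$, a measurable function of the history, with $p_i^t(s_i^t)^2\le1$ for all $i$. Then their worst-case regrets are at least $(W(C)-o(1))\sqrt B$.*

*Proof.* **Step 1: duality.** Let $\varphi(a)=\min_{s\in C}\langle a,s\rangle$, which is Lipschitz. Applying Theorem 1 to the bilinear form in (3) gives
$$W(C)=\max_V\ \mathbb E\int_0^1\varphi(a_\tau)\,d\tau.\tag{5}$$
The functional on the right is continuous in $V\in L^2$. It therefore suffices to force its value for each $V$ in a dense set. We use
$$V=\sum_{j=1}^N\mu_j(\beta_{1/m},\beta_{2/m},\dots,\beta_1)\,v(h^{(j)}),$$
where the $\mu_j$ are smooth with bounded derivatives, sum to one, and are at least $2\gamma$ for some $\gamma>0$. To see density, approximate a given $V$ by a random convex combination of finitely many $v(h^{(j)})$. Then condition the weights on a fine dyadic grid of times, mollify them, and mix them with uniform weights.

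Let $M_j(\tau,\omega)$ be the conditional expectation of $\mu_j$ given that $\beta$ follows the path $\omega$ up to time $\tau$. On each grid interval, with the earlier grid values fixed, it is a smooth function of $\tau$ and $x=\omega_\tau$. It has bounded derivatives and solves $\partial_\tau M_j+\frac12\Delta_xM_j=0$.

Put $D_j=\nabla_xM_j$. Then $\sum_jD_j=0$, and $a_\tau=A(\tau,\beta)$, where
$$A_i(\tau,\omega)=\sum_jv_i(h^{(j)})\,D_{j,i}(\tau,\omega).$$
The function $A$ is bounded, Lipschitz in $\omega$ for the supremum norm, and piecewise continuous in $\tau$.

**Step 2: the oracle.** Assume that $m$ divides $B$, using fair coins in any leftover rounds. The oracle keeps a path $\omega$, started at $0$, and a probability vector $\pi$, started at $\pi_j=\mathbb E\mu_j$. Before the game it draws $J\sim\pi$.

In round $t$, write $p=p^t$ and $s=s^t$, and evaluate $D_j$ at $((t-1)/B,\omega)$. The oracle draws labels with means
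$$\frac{s_iD_{J,i}}{\pi_J\sqrt B},\qquad i=1,\dots,n.$$
After seeing the query $I$, it draws auxiliary signs $\zeta\in\{\pm1\}^n$ as follows. Define
$$\xi_k=\frac{s_k\,y_I\,\mathbf 1\{k=I\}+\sqrt{1-p_ks_k^2}\ \zeta_k}{\sqrt B},\qquad k=1,\dots,n.$$
The signs are drawn so that, given $J$ and $I$, the pair $(y_I,\zeta)$ has probability
$$2^{-n-1}\big(1+\langle D_J,\xi\rangle/\pi_J\big).$$
Summing over $\zeta$ shows that this agrees with the law of $y_I$.

The oracle then extends $\omega$ by the increment $\xi$ over time $1/B$, and adds $\langle D_j,\xi\rangle$ to each $\pi_j$. If some $\pi_j$ falls below $\gamma$, the oracle *stops*: it freezes $\pi$ and uses fair coins for all later labels and signs. For large $B$ all these probabilities are valid.

**Step 3: the regret.** Condition on the learner's history and the past auxiliary signs. We claim that $\pi$ is the posterior of $J$. Suppose this holds before round $t$ and the oracle has not stopped. The pair $(h_t,I_t)$ is conditionally independent of $(J,y^t)$. Since $\sum_jD_j=0$, the pair $(y_I,\zeta)$ is uniform given $I$. Bayes' rule then gives the posterior $\pi_j+\langle D_j,\xi\rangle$, which proves the claim.

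Every label thus has conditional mean zero, and so does the learner's reward. Before stopping, the conditional mean reward of $h^{(J)}$ is
$$\langle A,s\rangle/\sqrt B\ \ge\ \varphi(A)/\sqrt B.$$
After stopping it is zero.

The increments $\xi$ have conditional mean zero, conditional covariance $\mathrm{Id}/B$, and norm $O(B^{-1/2})$. By Theorem 2, $\omega$ converges in law to $\beta$.

Before stopping, the heat equation shows that $M_j-\pi_j$ changes in each round by
$$\tfrac12\big(\xi^\top\nabla_x^2M_j\,\xi-\Delta_xM_j/B\big)+O(B^{-3/2}).$$
The first term is a martingale difference of size $O(1/B)$. By Doob's inequality, the maximum of $|M_j-\pi_j|$ up to stopping tends to zero in probability. Since $M_j\ge2\gamma$, the oracle stops with probability $o(1)$.

The expected regret against $h^{(J)}$ is therefore at least
$$\sqrt B\,\Big(\mathbb E\int_0^1\varphi(A(\tau,\beta))\,d\tau-o(1)\Big).$$
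Since $J$ is drawn before the game, some fixed value of $J$ gives an oracle and a comparator that do at least as well. Now apply (5). □

**Theorem 3.** *Under Assumption 1,*
$$\lim_{B\to\infty}\frac{\mathcal R_B^{\rm act}}{\sqrt B}=W,\qquad\lim_{B\to\infty}\frac{\mathcal R_B^{\rm pas}}{\sqrt B}=w .$$

*Proof.* Any $\mathcal S$-valued control $s$ is the $L^2$ limit, as $\lambda\to\infty$, of the bounded $\mathcal S$-valued controls with coordinates $(1+n/\lambda^2)^{1/2}\min\{s_i,\lambda\}$. So $W$ is the infimum of $W(C)$ over compact convex $C\subset\mathcal S$. Also $W(\{s\})=\mathbb E\,\sigma(s\circ Z)$. Lemma 1 now gives both upper bounds.

For active learners, fix $\delta>0$ and apply Lemma 2 with $s^t_i=(p^t_i+\delta)^{-1/2}$. These vectors lie in a compact convex subset of $(1+n\delta)^{-1/2}\mathcal S$. The limit inferior is thus at least $W/\sqrt{1+n\delta}$.

For passive learners, pass to a subsequence along which the query distributions converge to some $p$. Apply Lemma 2 with the single point $s_i=(p_i+\delta)^{-1/2}$. This gives $w/\sqrt{1+n\delta}$. In both cases, let $\delta\to0$. □

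Thus $w^2/W^2$ is the factor by which adaptive querying reduces the budget.

### 3.2 How much can adaptive queries save?

Let $\bar s$ attain $w$. By homogeneity, $\bar p_i=\bar s_i^{-2}$ sums to one. For $0\le\tau<1$ define
$$\Phi(\tau,z)=\mathbb E\,\sigma\big(\bar s\circ(z+\sqrt{1-\tau}\,Z)\big),\qquad f_i(\tau,z)=\frac{\partial_i^2\Phi(\tau,z)}{w\bar p_i}.$$
Both solve the backward heat equation. Each $f_i$ is positive, because $\sigma$ is convex and is not affine in coordinate $i$.

One can read $f_i$ as the current relevance of $x_i$, relative to its relevance at the start. An active learner gains only when the $f_i$ become uneven. We measure their evenness by
$$g(\tau)=\sum_i\bar p_i\,\mathbb E f_i(\tau,\beta_\tau)^{2/3}.$$

**Lemma 3.** *We have $f_i(0,0)=1$ for all $i$. For each $\theta\in(0,1)$ there are constants $c_i$ with $\sum_i\bar p_ic_i=d/\sqrt{1-\theta}$ such that, for all $\tau<\theta$ and all $z$,*
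$$f_i\le c_i,\qquad|\nabla_z\ln f_i|^2\le\frac2{\theta-\tau}\ln\frac{c_i}{f_i}.\tag{6}$$

*Proof.* The function $F(s)=\mathbb E\,\sigma(s\circ Z)$ is smooth and homogeneous of degree one. The heat equation gives $\bar s_i\partial_iF(\bar s)=\partial_i^2\Phi(0,0)$. The Lagrange condition at $\bar s$ makes this proportional to $\bar p_i$, and by Euler's identity its sum over $i$ is $w$. Hence $f_i(0,0)=1$.

Along any line, parametrized at unit speed, the slope of the convex function $z\mapsto\sigma(\bar s\circ z)$ increases in total by at most $\operatorname{diam}(\bar s\circ\mathcal K)$. A one-dimensional Gaussian density of variance $1-\theta$ is at most $(2\pi(1-\theta))^{-1/2}$. With (1), this bounds the eigenvalues of $\nabla^2_z\Phi(\theta,z)$ by $w/\sqrt{1-\theta}$.

Let $\Pi$ be the orthogonal projection onto the $d$-dimensional subspace parallel to $\bar s\circ\mathcal K$. Since $\nabla_z\Phi\in\bar s\circ\mathcal K$, the range of the Hessian lies in this subspace. So
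$$\nabla^2_z\Phi(\theta,z)\preceq \frac{w}{\sqrt{1-\theta}}\,\Pi,\qquad\text{and hence}\qquad f_i(\theta,\cdot)\le c_i:=\frac{\Pi_{ii}}{\bar p_i\sqrt{1-\theta}}.$$
These constants have the stated sum, because $\operatorname{tr}\Pi=d$.

Finally, $f_i(\tau,z)=\mathbb Ef_i(\theta,z+\sqrt{\theta-\tau}\,Z)\le c_i$. Tilt the law of $Z$ by the density $f_i(\theta,z+\sqrt{\theta-\tau}\,Z)/f_i(\tau,z)$. The tilted law has relative entropy at most $\ln(c_i/f_i(\tau,z))$, and its mean is $\sqrt{\theta-\tau}\,\nabla_z\ln f_i(\tau,z)$. A law with mean $b$ has relative entropy at least $|b|^2/2$ with respect to the standard Gaussian. This gives (6). □

**Lemma 4.** *For every $\theta\in(0,1)$, we have $W\ge w\big(\int_0^\theta g(\tau)^3\,d\tau\big)^{1/2}$.*

*Proof.* The function $g$ is positive and continuous on $[0,\theta]$. Let $\Gamma=\int_0^\theta g^3$. Define a time change $\tau:[0,1]\to[0,\theta]$ by $\int_0^{\tau(r)}g^3=\Gamma r$, so that $\tau'=\Gamma/g(\tau)^3$.

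The process $Y_r=\int_0^r\sqrt{\tau'}\,d\beta$ has the law of $\beta_{\tau(r)}$. Take $V=\sqrt{\bar p}\circ\nabla_z\Phi(\theta,Y_1)$, which lies in $\mathcal K$. Itô's formula gives
$$a_{r,i}=w\sqrt{\tau'(r)}\ \bar p_i^{3/2}f_i(\tau(r),Y_r).$$
By (4) and Jensen's inequality, every $\mathcal S$-valued control satisfies
$$\mathbb E\langle a_r,s_r\rangle\ge w\sqrt{\tau'}\ \mathbb E\Big(\sum_i\bar p_if_i^{2/3}\Big)^{3/2}\ge w\sqrt{\tau'}\,g(\tau)^{3/2}=w\sqrt\Gamma .$$
Integrate over $r$ and use (3). □

We can now bound the gain for every class at once.

**Theorem 4.** *Under Assumption 1,*
$$1\le\frac{w^2}{W^2}\le\frac23\ln d+\frac13\ln(2\ln d+5)+2 .$$

*Proof.* Fix $\theta\in(0,1)$. Apply Itô's formula to the power $2/3$ of the martingale $f_i(\tau,\beta_\tau)$. By (6), the integrands are bounded on compact subintervals of $[0,\theta)$. We obtain
$$-g'(\tau)=\frac19\sum_i\bar p_i\,\mathbb E\big[f_i^{2/3}|\nabla_z\ln f_i|^2\big]\le\frac2{9(\theta-\tau)}\sum_i\bar p_i\,\mathbb E\Big[f_i^{2/3}\ln\frac{c_i}{f_i}\Big].\tag{7}$$

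Put $\Lambda_0=\ln(d/\sqrt{1-\theta})$ and $\Lambda(\tau)=\Lambda_0-\frac32\ln g(\tau)$. By Lemma 3, $\Lambda(0)=\Lambda_0$.

The weights $\bar p_if_i^{2/3}/g$ define a probability measure on pairs $(i,\beta_\tau)$. Under it, $c_if_i^{-2/3}$ has mean $e^{\Lambda_0}/g$, and $f_i^{-2/3}$ has mean $1/g$. Write
$$\ln(c_i/f_i)=\ln\big(c_if_i^{-2/3}\big)+\tfrac12\ln\big(f_i^{-2/3}\big)$$
and apply Jensen's inequality to each term. The last sum in (7) is then at most $g\Lambda$. Therefore $\Lambda'\le\Lambda/(3(\theta-\tau))$, which integrates to
$$\Lambda(\tau)\le\Lambda_0\,(1-\tau/\theta)^{-1/3}.$$

Now $g^3=e^{-2(\Lambda-\Lambda_0)}$. Substituting $1-\tau/\theta=(1+x)^{-3}$ and using $1+x\le e^x$, we get
$$\int_0^\theta g^3\,d\tau\ \ge\ 3\theta\int_0^\infty\frac{e^{-2\Lambda_0x}}{(1+x)^4}\,dx\ \ge\ \frac{3\theta}{2\Lambda_0+4}.$$

Let $\rho=2\ln d+4$ and choose $\theta=\rho/(\rho+1)$. Then $2\Lambda_0+4=\rho+\ln(\rho+1)$, and Lemma 4 gives
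$$\frac{w^2}{W^2}\le\frac{(1+1/\rho)(\rho+\ln(\rho+1))}3\le\frac{\rho+\ln(\rho+1)+2}3 .$$
This is the stated upper bound. The lower bound is $W\le w$. □

## 4 Related Work

The view of hypotheses as arms, with queries chosen separately to reduce variance, is due to Ganti and Gray (2013). Most AL theory instead fixes the label distribution. In that setting Hanneke (2025) determines the optimal first-order query complexity, and Price and Zhou (2023) compete with the best algorithm for a given class and marginal up to a factor of order $\log|\mathcal H|$. Those results exploit a small optimal error, whereas our oracle is unrestricted.

Static Gaussian width designs were developed for pure exploration and pool based AL by Katz-Samuels et al. (2020, 2021). The closest work to Theorem 4 is by Maiti, Xu and Jamieson (2026). For stochastic linear bandits they characterize the non-adaptive sample complexity, up to constants, through such a width. They show that adaptivity gains only logarithmic factors on several action sets, and a polynomial factor on another. Theorem 4 shows that against a reacting oracle the gain is at most logarithmic for every class, and section 5 shows that its constant is sharp. For identifying the best arm under adversarial rewards, Abbasi-Yadkori et al. (2018) show that uniform sampling has optimal gap-dependent error rates.

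Bandits with decoupled exploration were introduced by Avner, Mannor and Shamir (2012). Rouyer and Seldin (2020) obtained regret $O(\sqrt{nB})$ using the Tsallis exponent $2/3$ and queries proportional to the power $2/3$ of the pulling probabilities. The learner in section 5.1 takes both choices from them, and changes the regularizer to a homogeneous one with decreasing weight. The best earlier leading constant that we know of comes from the ordinary bandit and gives $\sqrt{8nB}$ for rewards $\pm1$ (see Zimmert and Lattimore, 2019). Lattimore (2015) asks whether such constants can be determined exactly for the ordinary bandit. Theorem 5 does so for the decoupled game.

Several of our tools are borrowed. Gaussian smoothing of potentials is analyzed by Abernethy et al. (2014), and diffusion limits of prediction games by Drenska and Kohn (2020). The oracle of Lemma 2 follows the informed player of repeated games (De Meyer, 1996) and the inconspicuous insider of Kyle (1985). The gradient estimate in (6) is Hamilton's (1993). Tracking a Hessian along a Brownian path is in the spirit of stochastic localization (Eldan, 2013).

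## 5 Examples

### 5.1 The bandit class

Let $\mathcal H=\{h^{(1)},\dots,h^{(n)}\}$, where $h^{(j)}$ labels only $x_j$ as positive. Use $n$ times the 0-1 loss, a scaling that does not affect $w/W$. Up to a translation, $v(h^{(j)})=e_j$, so $d=n-1$. The game is an $n$-armed bandit with rewards $y^t_j$, in which the observed arm need not be the pulled one.

**Theorem 5.** *For the bandit class and all $B\ge16n$,*
$$\mathcal R_B^{\rm act}\le\sqrt{3nB}\,\big(1+O((n/B)^{1/4})\big),$$
*with an absolute implied constant. If $n\to\infty$ and $B/n\to\infty$, then $\mathcal R_B^{\rm act}=(1+o(1))\sqrt{3nB}$.*

*Proof.* **The potential.** For $\kappa>0$, let $U(\kappa,x)$ be the unique $z>\max_jx_j$ with $\sum_j(z-x_j)^{-2}=\kappa^{-2}$. By (4),
$$U(\kappa,x)=\max_{q}\Big\{\langle q,x\rangle+\kappa\Big(\sum_jq_j^{2/3}\Big)^{3/2}\Big\},$$
where $q$ ranges over probability vectors. So $U$ is convex in $\kappa$.

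Write $b_j=1/(U-x_j)$ and $N_k=\sum_jb_j^k$. Implicit differentiation gives
$$q_i:=\partial_iU=\frac{b_i^3}{N_3},\qquad\partial_\kappa U=\frac1{\kappa^3N_3},\qquad\partial_i^2U=\frac3{N_3}\sum_jb_j^4\,(q_i-\mathbf 1\{i=j\})^2 .$$
Since $N_2=\kappa^{-2}$ and $N_4^2\le N_3N_5$,
$$\sum_i\frac{\partial_i^2U}{\kappa^2b_i^2}=\frac3{\kappa^2N_3}\Big(N_2-\frac{2N_5}{N_3}+\frac{N_4^2}{N_3^2}\Big)\le\frac3\kappa\,\partial_\kappa U.\tag{8}$$

**The learner.** Let $\alpha=(n/B)^{1/4}\le\frac12$ and $c=e^{38\alpha}/(1-\alpha)$. Define
$$\kappa_B=\sqrt{n/\alpha^3},\qquad\kappa_{t-1}=\kappa_t+\frac{3c}{2\kappa_t}.$$
Then $\kappa_{t-1}^2\le\kappa_t^2+3+O(\alpha)$, so $\kappa_0^2\le3B(1+O(\alpha))$.

Start from $X_0=0$. In round $t$, evaluate $b$ and $q$ at $(\kappa_t,X_{t-1})$, and pull an arm from $q$. Query $I\sim p$, where $p_i=(1-\alpha)\kappa_t^2b_i^2+\alpha/n$. Set $X_t=X_{t-1}+y^t_Ie_I/p_I$.

The arithmetic-geometric mean inequality gives $b_i/p_i\le\sqrt{n/\alpha}/\kappa_t\le\alpha$. Consider moving $x_i$ by at most $1/p_i$. Since $1/b_i$ is 1-Lipschitz in $x_i$, the value $b_i$ at most doubles. Also
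$$|\partial_i\ln b_j|=b_j\,|q_i-\mathbf 1\{i=j\}|\le b_i,$$
because $b_i^2b_j\le N_3$. Hence every $\ln b_j$ moves by at most $2\alpha$.

Now $\partial_i^2U$ is a ratio of homogeneous polynomials in $b$, of degrees 10 and 9, with nonnegative coefficients. It therefore grows by a factor of at most $e^{38\alpha}$ along the move. Taylor's theorem, (8) and convexity in $\kappa$ give, conditionally on the past and $y^t$,
$$\mathbb E\,U(\kappa_t,X_t)-\langle q,y^t\rangle\le U(\kappa_t,X_{t-1})+\frac{3c}{2\kappa_t}\,\partial_\kappa U(\kappa_t,X_{t-1})\le U(\kappa_{t-1},X_{t-1}).$$
Sum over $t$, and use $U(\kappa_B,X_B)\ge X_{B,j}$ and $\mathbb EX_{B,j}=\mathbb E\sum_ty_j^t$. The regret is at most $U(\kappa_0,0)=\kappa_0\sqrt n$, which is the stated upper bound.

**The oracle.** Fix a small $\delta>0$ and draw $J$ uniformly. Let $\pi$ be the learner's posterior of $J$ before round $t$. Put
$$r_t=1-\frac{t-1}B,\qquad\lambda_t=\Big(\frac{3n^{1/3}}B\Big)^{1/2}r_t^{-1/3}.$$
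While $r_t\ge\delta$, call arm $i$ *live* if $(\lambda_t/\delta)^3\le\pi_i\le n^{-1/2}$. Give the label of a live arm the mean
$$\lambda_t\,\pi_i^{-1/3}\big(\mathbf 1\{J=i\}-\pi_i\big),$$
which is at most $\delta$ in absolute value. All other labels, and all labels once $r_t<\delta$, are fair coins. Every label has posterior mean zero, so the learner's expected reward is zero.

Let $\Sigma_t=\sum_j\pi_j^{2/3}$, so that $\Sigma_t\le\Sigma_1=n^{1/3}$. Querying a live arm $i$ multiplies $\pi_j$ by $1+y\lambda_t\pi_i^{-1/3}(\mathbf 1\{j=i\}-\pi_i)$, where $y$ is a fair sign. Other queries leave $\pi$ unchanged. By Taylor's theorem, the expected decrease of $\Sigma_t$ is at most
$$(1+O(\delta))\,\frac{\lambda_t^2}9\big(1+\pi_i^{4/3}\Sigma_t\big)\le(1+O(\delta)+o(1))\,\frac{n^{1/3}r_t^{-2/3}}{3B}.$$
Summing over earlier rounds gives $\mathbb E\Sigma_t\ge n^{1/3}\big(r_t^{1/3}-O(\delta)-o(1)\big)$.

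Arms that are not live contribute at most $n\lambda_t^2/\delta^2+n^{1/6}=o(n^{1/3})$ to $\Sigma_t$. The expected reward of arm $J$ in a round with $r_t\ge\delta$ is therefore
$$\lambda_t\,\mathbb E\sum_{i\text{ live}}\pi_i^{2/3}(1-\pi_i)\ \ge\ \sqrt{3n/B}\,\Big(1-(O(\delta)+o(1))\,r_t^{-1/3}\Big).$$
Summing over these rounds gives regret at least $\sqrt{3nB}\,(1-O(\delta)-o(1))$ on average over $J$, hence for some fixed $J$. Let $\delta\to0$. □

**Corollary 1.** *As $d\to\infty$, the supremum of $w^2/W^2$ over all pools and classes of dimension at most $d$ is $\frac23\ln d+O(\ln\ln d)$. The bandit class attains it up to the error term.*

*Proof.* Theorem 4 gives the upper bound. For the bandit class with $n=d+1$, Theorems 3 and 5 give $W^2\le3n$.

The function $s\mapsto\mathbb E\max_is_iZ_i$ and the set $\mathcal S$ are convex and invariant under permutations. So $s_i\equiv\sqrt n$ is optimal, and the classical estimate for Gaussian maxima gives
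$$w^2=n\big(\mathbb E\max_iZ_i\big)^2=n\big(2\ln n-O(\ln\ln n)\big).\qquad\square$$

### 5.2 Comparing active with passive learning on a finite class

**Theorem 6.** *Let $\mathcal H$ be finite. Then $W=w$ if and only if, for every edge $[v,v']$ of $\mathcal K$, the ratio $|v_i-v_i'|/\bar p_i$ does not depend on $i$. In particular, under the 0-1 loss, $W<w$ whenever $\mathcal H$ labels the pool in at least three ways.*

*Proof.* Take $V=\nabla\sigma(\bar s\circ\beta_1)$, which exists almost surely. Its integrand is $a_{\tau,i}=w\bar p_i^{3/2}f_i(\tau,\beta_\tau)$. If all the $f_i$ coincide, then (3) and (4) give $W\ge w\int_0^1\mathbb Ef_1\,d\tau=w$.

Conversely, suppose $W=w$, so that the constant control $\bar s$ is optimal. For a bounded $\mathcal S$-valued control $s$, differentiate the cost of $\bar s+\lambda(s-\bar s)$ at $\lambda=0^+$. This gives
$$\mathbb E\int_0^1\langle a_\tau,s_\tau-\bar s\rangle\,d\tau\ge0.$$
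Hence $\bar s$ minimizes $\langle a_\tau,\cdot\rangle$ over $\mathcal S$ almost everywhere. By the equality case of (4) and continuity, all the $f_i$ coincide.

Letting $\tau\to1$ shows that the $f_i$ coincide exactly when the measures $\bar p_i^{-1}\partial_i^2[\sigma(\bar s\circ z)]$ do. These measures live on the normal cones of the edges of $\bar s\circ\mathcal K$, which have disjoint relative interiors. On the cone belonging to $[v,v']$, the surface density is
$$\frac{(v_i-v_i')^2}{\bar p_i^2\,|\bar s\circ(v-v')|}.$$
This proves the criterion.

Under the 0-1 loss, the vertices of $\mathcal K$ are the labelings of the pool. The criterion forces adjacent labelings to differ at every point. Each vertex then has at most one neighbor, so there are only two vertices. □

## 6 Discussion

For the game suggested by the bandit analogy, we found the exact leading constants of active and passive learning for every class. Adaptive querying almost always helps. It never saves more than a factor of about $\frac23\ln d$, and no class asymptotically outdoes the bandit itself.

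The results have three limitations. First, Theorem 3 lets $B$ grow with the pool fixed, and only Theorem 5 is uniform in $n$. Second, Assumption 1 excludes the logistic and squared losses. Third, the lower bounds need an oracle that reacts to queries.

When labels are drawn afresh from a fixed distribution, the upper bound still applies: a uniformly random iterate has expected excess risk at most $(W+o(1))/\sqrt B$ on the pool. Fewer labels may suffice in that setting. Theorem 4 shows that any worst-case budget well below $w^2/(\epsilon^2\ln d)$, as $\epsilon\to0$, must come from an analysis that uses the oracle's inability to react.
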